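# From Imitation Games to Inverse Polynomial Accuracy in Random Kakutani Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Kakutani fixed point problems in which $n$ agents, each with an arbitrary bounded correspondence of fixed dimension, interact through a Gaussian matrix $A$. We show that $2m+2$ multiplications by $A$ and $A^T$ yield an expected root mean square error of $O(m^{-1/2}+(m/n)^{1/2})$, which is $O(n^{-1/4})$ for the best $m$. The running time is polynomial in $n$, given oracles for the individual agents and a string of $O(m\log m)$ bits that does not depend on $A$. With such a string, an $n^{-1/9}$-well-supported Nash equilibrium of a Gaussian polymatrix game is found in polynomial time with high probability. For one dimensional responses with a fixed smoothness bound and independent couplings, we compute the string in polynomial time as well. No contraction, monotonicity or stability condition is imposed.

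**Keywords:** Imitation games, Kakutani's fixed point theorem, approximate fixed point, average case complexity, polymatrix games, message passing.

## 1 Introduction

We give an algorithm for large random fixed point problems whose error falls as a power of the dimension.

McLennan and Tourky (2005) derive Kakutani's theorem from the existence of equilibria in imitation games, and their proof yields an algorithm. They report that it typically solves a 500 dimensional equation, built from a Gaussian matrix and having a locally attracting fixed point, within a few dozen steps. This raises the question of how accurately such random problems can be solved when there need not be any attracting fixed point.

Fix $k$, let $B$ be the unit ball of $\mathbb R^k$, and let $N=kn$. Agent $i\in\{1,\dots,n\}$ has an upper semicontinuous correspondence $F_i:\mathbb R^k\times\mathbb R^k\twoheadrightarrow B$ with nonempty closed convex values. The $N\times N$ matrix $A$ is drawn independently of these correspondences. For $p<q$ the entries $A_{pq}$ and $A_{qp}$ are jointly normal with mean zero, variance $1/N$ and correlation $\tau\in[-1,1]$. Diagonal entries are centered normal with variance $(1+\tau)/N$, and there is no other dependence. By Kakutani's theorem there is $x=(x_1,\dots,x_n)$ with $x_i\in F_i(x_i,(Ax)_i)$ for all $i$. Put
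$$\Gamma_i=\{(x,y)\in\mathbb R^k\times\mathbb R^k : x\in F_i(x,y)\}.$$
We seek $x,y\in\mathbb R^N$ with $(x_i,y_i)\in\Gamma_i$ for every $i$ and with $y$ close to $Ax$. There are three main results.

1. For $2\le m\le n/4$, the expected root mean square of $y-Ax$ can be made $O(m^{-1/2}+(m/n)^{1/2})$ using $2m+2$ matrix-vector products (Theorem 9). The constant depends only on $k$. The algorithm runs in polynomial time, given oracles for the sets $\Gamma_i$ and a list of $O(m)$ numbers, called a *profile*, that does not depend on $A$.
2. Under the same conditions, with probability tending to one, the error of every agent can be made at most $n^{-1/9}$ (Theorem 10). This applies to Nash equilibria of random polymatrix games (Corollary 11).
3. If $k=1$, $\tau=0$, and the responses are functions of $y$ with a fixed bound on six derivatives, then a suitable profile can be computed in polynomial time (Theorem 13).

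In general we prove only that a good profile exists and can be found, without seeing $A$, in time exponential in $m\log m$.

In the algorithm each agent runs a martingale, driven by Gaussian signals, that ends near her own set $\Gamma_i$. The increments are multiplied by $A$ and $A^T$ to produce the next signals. The endpoints nearly satisfy $y=Ax$ if certain second moments, averaged over the agents, are in balance. A parity argument supplies martingales ending on $\Gamma_i$, and equilibria of imitation games supply lotteries over them that achieve the balance. The signals are constructed to be exactly independent and Gaussian at finite $n$. Errors are therefore never fed back through the correspondences, which is what permits polynomially many rounds.

Section 2 reviews earlier work. Section 3 constructs the martingales, and Section 4 computes finite versions of them by convex programming. Section 5 presents and analyzes the algorithm. Section 6 computes profiles for smooth maps, and Section 7 lists open problems.

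## 2 Historical Background

In the worst case an approximate fixed point requires exponentially many function evaluations (Hirsch et al. (1989)), and exponential dependence on the dimension survives smoothing (Attias et al. (2025)). Inverse polynomial approximation of Nash equilibrium is PPAD-hard for two players (Chen et al. (2009)), and so is constant approximation for polymatrix games (Rubinstein (2018)). Random two player games are easy because they usually have equilibria of small support (Bárány et al. (2007)). With many players even the pure profiles are too numerous to enumerate.

Our model contains the equilibrium equations of the neural network of Sompolinsky et al. (1988) and of the Sherrington–Kirkpatrick game (Garnier-Brun et al. (2024), Chan and Galla (2026)). In both, the natural dynamics can be chaotic. Gueddari et al. (2024) develop message passing for our matrix ensemble and apply it in a regime with a unique stable equilibrium.

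Building a solution from small orthogonal increments is an idea of Subag (2021) and Montanari (2019) for spin glasses. Montanari and Subag (2023) apply it to random equations on the sphere, and Montanari and Zhou (2024) describe what such algorithms achieve in terms of stochastic control. These message passing guarantees concern fixed accuracy as $n\to\infty$. Herman et al. (2026) give a fully polynomial algorithm for the Sherrington–Kirkpatrick optimization problem. Our problems have no objective function, and the feasibility of the control problem comes from topology.

We borrow several tools. Gaussian conditioning goes back to Bolthausen (2014) and Bayati and Montanari (2011). Completing the innovations to exact Gaussian vectors is a device of analysis in Li and Wei (2022); here the algorithm performs the completion itself. Lemma 2 adapts the binary tree Borsuk–Ulam argument of Gromov (2003); see also Memarian (2011). The passage to memoryless rules in Section 4 is that of Derman and Strauch (1966), and the repair step in Theorem 10 is in the spirit of Kim and Roche (1998). Section 6 uses the stochastic representation of curvature flow of Soner and Touzi (2003).

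## 3 From Imitation Games to Martingales

The Euclidean norm is $|\cdot|$. For $u,v\in\mathbb R^N$ put $\langle u,v\rangle=u\cdot v/N$, and for random vectors $U,V$ in $\mathbb R^k$ put $\langle U,V\rangle=\mathbb E(U\cdot V)/k$. In both cases $\|\cdot\|$ is the associated norm; for matrices it is the operator norm. Until Section 6, implied constants depend only on $k$. Let $m\ge2$.

A *profile* consists of numbers $\sigma\in[0,m^{-1/2}]$, $a_j,b_j\in[0,1]$ for $1\le j\le m$, and $\mu_0,\dots,\mu_{m-1}\in[-1,1]$. Set $\mu_m=b_0=0$ and
$$S_j=1+\sum_{l=j}^m(1-a_l^2),\qquad a_0=\sqrt{S_1-1},\qquad \beta_j=S_j\mu_{j-1}-(S_j-1)\mu_j .$$

A *policy* consists of a filtration $\mathcal F_0\subset\dots\subset\mathcal F_m$, an $\mathcal F_0$-measurable agent $\iota$ uniform on $\{1,\dots,n\}$, and adapted square integrable random vectors $U_0$ and $U_j,R_j,G_j,H_j$ ($1\le j\le m$) in $\mathbb R^k$. For $j\ge1$ we require that $(G_j,H_j)$ be standard normal in $\mathbb R^{2k}$ and independent of $\mathcal F_{j-1}$, and that $U_j$ and $R_j$ have mean zero given $\mathcal F_{j-1}$. Set $R_0=0$ and
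$$X_j=\sum_{l=0}^jU_l,\qquad X=X_m,\qquad Y=\tau\sum_{j=0}^m\mu_jU_j+\sum_{j=1}^m(\sigma G_j+R_j). \tag{1}$$
The policy is *regular* if $|X|\le1$ and $\mathbb E(|R_j|^4\mid\mathcal F_{j-1})\le3k^2/m^2$. Its *defect* for a given profile is
$$\begin{aligned}D={}&\mathbb E\operatorname{dist}((X,Y),\Gamma_\iota)^2+\sum_{j=0}^m\Big(\big|\|U_j\|^2-\sigma^2a_j^2\big|+\big|\|R_j\|^2-\sigma^2b_j^2\big|+|\langle U_j,R_j\rangle|\Big)\\&+\sum_{j=1}^m\Big((\langle U_j,H_j\rangle-\sigma b_j)^2+\tau^2(\langle U_j,G_j\rangle-\sigma\beta_j)^2\Big).\end{aligned}$$

The aim of this section is to find a profile and a regular policy with small defect. McLennan and Tourky (2005, Proposition 4 and (3)) prove the following: for any points $x_1,\dots,x_q,y_1,\dots,y_q$ of a Euclidean space there is a probability vector $\rho$ supported on those $i$ for which $x_i$ is nearest to $\sum_l\rho_ly_l$. It is an equilibrium of the imitation game with payoffs $-|x_i-y_l|^2$. We use this in a form that requires no continuity.

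**Lemma 1.** *Let $\Theta\subset\mathbb R^d$ be nonempty, compact and convex, let $v:\Theta\to\mathbb R^d$ be bounded, and let $\eta>0$. There are $\bar\theta\in\Theta$ and a finitely supported lottery on points of $\Theta$ within $\eta$ of $\bar\theta$ under which the mean of $v$ is within $\eta$ of the outward normal cone of $\Theta$ at $\bar\theta$.*

*Proof.* Let $|v|\le K$ and let $\{\theta_i\}$ be a finite $\delta$-net of $\Theta$. Take $\rho$ for $x_i=\theta_i$ and $y_i=\theta_i+v(\theta_i)$. Let $z=\sum\rho_iy_i$, and let $\bar\theta$ be the point of $\Theta$ nearest to $z$. Then $z-\bar\theta$ is in the normal cone and has length at most $K$. If $\rho_i>0$, then
$$|\theta_i-\bar\theta|^2+|\bar\theta-z|^2\le|\theta_i-z|^2\le(|\bar\theta-z|+\delta)^2,$$
so $|\theta_i-\bar\theta|\le\eta$ when $\delta$ is small. Finally $\sum\rho_iv(\theta_i)=(z-\bar\theta)+\sum\rho_i(\bar\theta-\theta_i)$. ■

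Let $\mathbb S^k$ be the unit sphere of $\mathbb R^{k+1}$. A *tree* of depth $\ell$ labels each nonroot node of the complete binary tree of depth $\ell$ by a point of $\mathbb S^k$, with opposite labels on siblings. Each leaf determines the sequence $\omega=(\omega_1,\dots,\omega_\ell)$ of labels along its path.

**Lemma 2.** *Let*
$$\Psi(x,\omega)=x+\sum_{l=1}^\ell Q_l(\omega_1,\dots,\omega_{l-1})\,\omega_l-\varphi(x,\omega),$$
*where the $k\times(k+1)$ matrices $Q_l$ and the map $\varphi:\mathbb R^k\times(\mathbb S^k)^\ell\to B$ are continuous. There are $x\in B$ and a tree such that $\Psi(x,\omega)=0$ at every leaf.*

*Proof.* The space $\mathcal T$ of trees is a product of $2^\ell-1$ spheres. The automorphism group $\mathcal G$ of the rooted binary tree has order $2^{2^\ell-1}$. It acts freely on $\mathcal T$, because a nontrivial automorphism sends a highest moved node to its sibling, whose label is opposite. Listing the values of $\Psi$ at the leaves gives an equivariant map $\mathbb R^k\times\mathcal T\to(\mathbb R^k)^{2^\ell}$. This is a section of a vector bundle of rank $k2^\ell$ over the manifold $\mathbb R^k\times(\mathcal T/\mathcal G)$, which has the same dimension.

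Let $\Psi_0=x+\sum_l\operatorname{pr}\omega_l$, where $\operatorname{pr}$ deletes the last coordinate. Its leaf values are an invertible linear function of $x$ and the projected labels of the left children. It therefore vanishes at all leaves exactly when $x=0$ and every label is a pole. These $2^{2^\ell-1}$ zeros are nondegenerate and form one orbit, so the associated section has a single, nondegenerate zero.

The average of $(1-s)\Psi_0+s\Psi$ over the leaves is $x$ minus $s$ times the average of $\varphi$. Hence all zeros along this homotopy have $|x|\le1$. If the section for $\Psi$ had no zero, a transversal approximation of the homotopy over $|x|\le2$ would have as its zero set a compact one dimensional manifold with exactly one boundary point. That is impossible. ■

**Proposition 3.** *There are a profile and a regular policy with $D\le m^{-2}$.*

*Proof.* Let $\Theta=[0,m^{-1/2}]\times[1,m]^m\times[-1,1]^m$, with elements $\theta=(\sigma,\lambda_1,\dots,\lambda_m,\mu_0,\dots,\mu_{m-1})$. Fix an integer $\nu$. Let $\varphi_i^\nu:\mathbb R^{2k}\to B$ be the multilinear interpolation of a selection from $F_i$ on the grid of mesh $1/\nu$. By upper semicontinuity and convexity, if $z_\nu\to z$, then every accumulation point of $\varphi_i^\nu(z_\nu)$ lies in $F_i(z)$.

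*Step 1: a process for each $\theta$.* Given $\omega_1,\dots,\omega_k\in\mathbb S^k$, define linear isometries $J_1,\dots,J_k:\mathbb R^{k+1}\to\mathbb R^{2k}$. The first is the inclusion of the first $k+1$ coordinates, and
$$J_{l+1}=J_l(I-\omega_l\omega_l^T)+\mathbf e_{k+1+l}\,\omega_l^T,$$
where the $\mathbf e_p$ are the standard basis vectors. Put $d_l=J_l\omega_l$. Inductively the range of $J_{l+1}$ is orthogonal to $d_1,\dots,d_l$, so $d_1,\dots,d_k$ are orthonormal. Let $\Delta=\sum_ld_l$ and $P=\sum_ld_ld_l^T$.

Divide a path of length $k\nu m$ into $m$ blocks, each consisting of $\nu$ groups of $k$ labels. Each group has its own $\Delta$ and $P$. Let $(W_j,W_j')\in\mathbb R^k\times\mathbb R^k$ be $\nu^{-1/2}$ times the sum of the vectors $\Delta$ in block $j$, and set
$$U_j=\sigma\lambda_jW_j,\qquad X=\sum_{j=0}^mU_j,\qquad Y=\tau\sum_{j=0}^m\mu_jU_j+\sigma\sum_{j=1}^mW_j' .$$
For each $i$, Lemma 2 gives $U_0\in B$ and a tree such that $X=\varphi_i^\nu(X,Y)$ at every leaf.

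Choose $\iota$ uniformly and descend its tree by fair coin tosses. For each group let $\Delta'=(I-P)\zeta$, with $\zeta$ a fresh standard normal vector. Define
$$(H_j,G_j)=\nu^{-1/2}\sum_{\text{block }j}(\Delta+\Delta'),\qquad V_j=W_j'-G_j,\qquad R_j=\sigma V_j .$$
Then (1) holds. The $d_l$ are martingale differences. So, given the earlier groups, $\Delta$ has mean zero and covariance equal to the conditional mean of $P$, while $\Delta+\Delta'$ has mean zero, covariance $I$ and bounded third moments. By Taylor expansion, the conditional characteristic function of $(H_j,G_j)$ given the earlier blocks tends to the standard normal one as $\nu\to\infty$, uniformly in the history and in $\theta$.

Given all the tosses, the $\Delta'$ are independent centered normal vectors. Because $P$ has trace $k$, the trace of the upper left $k\times k$ block of $P$ equals that of the lower right block of $I-P$. Consequently
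$$\|W_j\|^2=\|V_j\|^2=\langle W_j,H_j\rangle\le1,\qquad\langle W_j,V_j\rangle=0. \tag{2}$$
The conditional fourth moment of $|V_j|$ is at most $3k^2$, and all the variables have fourth moments bounded uniformly in $\nu$ and $\theta$.

*Step 2: a lottery over $\theta$.* For this process put $S_j=1+\sum_{l\ge j}(1-\lambda_l^2\|W_l\|^2)$. Let the components of $v(\theta)$ corresponding to $\sigma$, $\lambda_j$ and $\mu_{j-1}$ be, respectively,
$$\|X\|^2-m\sigma^2,\qquad1-\lambda_j^2\|W_j\|^2,\qquad\lambda_j\langle W_j,G_j\rangle+(S_j-1)\mu_j-S_j\mu_{j-1}. \tag{3}$$
Each is the expectation of a polynomial in $\theta$ and the random vectors, of degree at most two in the latter. Apply Lemma 1 with $\eta=1/\nu$, draw $\theta$ from the resulting lottery, and run the corresponding process.

Along a subsequence the laws of $(\iota,\theta,U_0,(W_j,V_j,G_j,H_j)_j)$ converge, and in the limit $\theta$ is constant. The fourth moment bounds give convergence of second moments. Testing against bounded continuous functions of the past shows that the limit is a policy in its natural filtration, and that it retains the conditional fourth moment bound. By Skorokhod representation and the property of $\varphi_i^\nu$ noted above, $(X,Y)\in\Gamma_\iota$ almost surely. So the policy is regular. It satisfies (2), and the vector (3) lies in the normal cone of $\Theta$ at $\theta$.

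*Step 3: the balance conditions.* A component of (3) can be positive only at the upper end of its interval, and negative only at the lower end. Since $0\le\|X\|^2\le1$, the first component vanishes.

Put $b_j=\|W_j\|$ and $a_j=\lambda_jb_j$. When $\lambda_j=1$ the second component is nonnegative by (2). Hence $a_j\le1$, with equality unless $\lambda_j=m$.

It follows that $S_j\ge1$ and $|\lambda_j\langle W_j,G_j\rangle|\le1$. The third component is then nonpositive if $\mu_{j-1}=1$ and nonnegative if $\mu_{j-1}=-1$. So it vanishes, which gives $\langle U_j,G_j\rangle=\sigma\beta_j$.

Finally $\|U_0\|^2=m\sigma^2-\sigma^2\sum_{j\ge1}a_j^2=\sigma^2a_0^2$. By (2), the only terms of $D$ that can be nonzero are
$$(\langle U_j,H_j\rangle-\sigma b_j)^2=\sigma^2b_j^2(1-a_j)^2\le\sigma^2/m^2 ,$$
and their sum is at most $m^{-2}$. ■

## 4 Finite Policies

We count arithmetic operations on real numbers, including square roots, normal sampling and evaluation of the normal distribution function. The correspondences are accessed by two oracles, each concerning one agent:

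- Given a point of $\mathbb R^{2k}$, return a point of $\Gamma_i$ whose distance from it is within $1/m$ of the minimum.
- Given $y\in\mathbb R^k$, return $x$ with $(x,y)\in\Gamma_i$. Such an $x$ exists by Kakutani's theorem.

A *finite policy* is a policy in which each agent keeps a finite state. She draws $U_0$ from a tabulated distribution. She draws $(U_j,R_j)$ from a tabulated distribution that depends on her state and on the cell of a fixed finite partition containing $(G_j,H_j)$. We also require
$$|X_j|\le2,\qquad|R_j|\le3,\qquad\mathbb E(|R_j|^2\mid\mathcal F_{j-1})\le2k/m. \tag{4}$$

The trees of Section 3 are enormous, but they never have to be found. Once the profile is fixed, the search for a policy is convex.

**Proposition 4.** *Given a profile, one can compute in time polynomial in $n$ and $m$ a finite policy with the following property. If some regular policy has defect $D$ for this profile, then the finite policy has defect $O(D+1/m)$.*

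*Proof.* Let $\mathcal L$ be the grid of mesh $1/(km^4)$ in $\mathbb R^k$. Divide the line into $q=m^8$ intervals of equal normal probability, and take products of these intervals as cells. Obtain $\bar G_j,\bar H_j$ by replacing each coordinate by its conditional mean on its interval. The mean square error is $O(q^{-1}\log q)$, because the bounded intervals have total length $O(\sqrt{\log q})$ and the two tails have bounded conditional variance.

Consider a policy that satisfies (4) and has $U_j,R_j\in\mathcal L$. Let $\bar Y_0$ be $\tau\mu_0U_0$ rounded to $\mathcal L$, and let $\bar Y_j$ be $\bar Y_{j-1}+\tau\mu_jU_j+\sigma\bar G_j+R_j$ rounded to $\mathcal L$. The state $(X_j,\bar Y_j)$ has $m^{O(1)}$ possible values. Define $\bar D$ like $D$, using $\bar G_j,\bar H_j,\bar Y_m$ and the distances reported by the first oracle. Each of $D$ and $\bar D$ is at most twice the other plus $O(1/m)$.

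Let $p_j(i;s,c,u,r)$ be the probability, given $\iota=i$, that the state at time $j-1$ is $s$, the next cell is $c$, and $(U_j,R_j)=(u,r)$. These numbers and the distributions of $U_0$ are supported on values allowed by (4), and they satisfy the following linear constraints:

- The mass leaving each state equals the mass entering it.
- Given the state, the cell is uniformly distributed.
- Given the state, $u$ and $r$ have mean zero and $|r|^2$ has mean at most $2k/m$.

Conversely, any nonnegative solution defines a finite policy, by drawing $(u,r)$ from its conditional distribution given $(i,s,c)$. By induction on $j$, that policy has the prescribed probabilities. Moreover $\bar D$ is a sum of a linear function, absolute values of affine functions, and squares of affine functions of these probabilities. After rounding the coefficients of the objective to $O(\log(mn))$ bits, minimizing $\bar D$ is a rational convex quadratic program with $nm^{O(1)}$ variables. Such programs are solvable in polynomial time (Kozlov et al. (1980)).

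It remains to bound the minimum. Take a regular policy with defect $D$. Replace $R_j$ by $R_j1_{\{|R_j|\le1\}}$ minus its conditional mean. Then round $U_j$ and $R_j$ randomly and without bias to neighboring grid points. The result is a policy satisfying (4). Since $|U_j|\le2$ and $\mathbb E|R_j|^21_{\{|R_j|>1\}}=O(m^{-2})$, each second moment in the defect changes by $O(m^{-2})$. The endpoint $(X,Y)$ moves by $O(1/m)$ in mean square. Hence $\bar D=O(D+1/m)$. ■

## 5 Approximate Fixed Points

Assume $m\le n/4$. We use the standard fact that a $p\times q$ matrix of independent standard normals has norm above $\sqrt p+\sqrt q+t$ with probability at most $e^{-t^2/2}$ (Davidson and Szarek (2001)). We may write $A=c_+\Xi+c_-\Xi^T$, where $\Xi$ has independent $\mathcal N(0,1/N)$ entries and $c_\pm=(\sqrt{1+\tau}\pm\sqrt{1-\tau})/2$. In particular $\mathbb E\|A\|^2=O(1)$.

### 5.1 The procedure

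Fix a profile and a finite policy. Agent $i$ follows the policy conditional on $\iota=i$, using private randomness. In round $0$ she draws $U_0$. In round $j\ge1$ she receives the $i$th blocks of two vectors $g_j,h_j\in\mathbb R^N$ as her $(G_j,H_j)$, and draws $(U_j,R_j)$. The draws of all the agents form vectors $u_j,r_j\in\mathbb R^N$, with $r_0=0$.

After each round we add two vectors to an orthonormal list $e_0,e_0',e_1,e_1',\dots$. Let $P_{j-1}$ project onto the span of the vectors from earlier rounds, and let $\tilde M_j$ be the $2\times2$ Gram matrix of $(I-P_{j-1})u_j$ and $(I-P_{j-1})r_j$. Polar decomposition gives orthonormal $e_j,e_j'$, orthogonal to the earlier vectors, with
$$\big((I-P_{j-1})u_j,\ (I-P_{j-1})r_j\big)=(e_j,e_j')\,\tilde M_j^{1/2}.$$
When $\tilde M_j$ is singular, the choice is made by a fixed rule.

For each $e$ in the list, let $\Pi_e$ project onto the span of $e$ and its predecessors, and define
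$$\gamma(e)=(I-\Pi_e)Ae+\Pi_e\xi_e,\qquad\chi(e)=(I-\Pi_e)A^Te+\Pi_e\xi_e' .$$
Here $\xi_e,\xi_e'$ are fresh standard normal vectors whose corresponding coordinates have correlation $\tau$. The procedure computes only $\gamma_j=\gamma(e_j)$ and $\chi_j=\chi(e_j')$, so it uses two products per round.

The signals are defined recursively. Each occurrence of $\zeta$ below is a fresh standard normal vector:
$$\begin{aligned}s_1&=a_0\gamma_0+\zeta,&g_j&=s_j/S_j+\sqrt{1-1/S_j}\,\zeta,&s_{j+1}&=s_j-g_j+a_j\gamma_j,\\t_1&=\zeta,&h_j&=b_jt_j+\sqrt{1-b_j^2}\,\zeta,&t_{j+1}&=t_j-b_jh_j+b_j\chi_j.\end{aligned} \tag{5}$$
One can think of $s_j$ and $t_j$ as stocks of randomness that have been extracted from $A$ but not yet shown to the agents. The signals for round $j$ use only earlier rounds.

At the end put
$$\hat x=\sum_{j=0}^mu_j,\qquad\hat y=\tau\sum_{j=0}^m\mu_ju_j+\sum_{j=1}^m(\sigma g_j+r_j).$$
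The output $(x_i,y_i)\in\Gamma_i$ is the first oracle's answer to $(\hat x_i,\hat y_i)$.

### 5.2 Properties of the procedure

**Lemma 5.** *The pairs $(\gamma(e),\chi(e))$ are independent, each is distributed like $(\xi_e,\xi_e')$, and they are independent of the private randomness and the vectors $\zeta$. For $v$ in the span of the list,*
$$Av=\sum_e\langle e,v\rangle\gamma(e)+\sum_e\langle\chi(e),v\rangle e+Tv, \tag{6}$$
*where $T$ is an operator on that span with $\mathbb E\|T\|^2=O(m/N)$.*

*Proof.* Condition on the private randomness and the vectors $\zeta$, and reveal $Ae$, $A^Te$, $\xi_e$ and $\xi_e'$ in the order of the list. We claim that at each stage, given the past, the compression of $A$ to the orthogonal complement of the vectors used so far has its original Gaussian law. The next vector $e$ is determined by the past, and this law is invariant under orthogonal conjugation. So we may take $e$ as the first basis direction of the complement. The corner entry, the remainder of the first row and column, and the remaining minor are independent. This proves the claim and the first assertion.

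Define $T$ by $\langle e',Te\rangle=\langle e',Ae\rangle-\langle e',\gamma(e)\rangle-\langle\chi(e'),e\rangle$ for any two members $e,e'$ of the list. Since $Ae-\gamma(e)$ lies in the span, (6) holds. This matrix entry equals $-\langle e',\xi_e\rangle$ if $e'$ precedes $e$, and $-\langle\xi'_{e'},e\rangle$ if $e$ precedes $e'$. Thus each strictly triangular part of $T$ has independent $\mathcal N(0,1/N)$ entries. By Jensen's inequality its mean square norm is at most that of a full Gaussian matrix of size $2m+2$, which is $O(m/N)$. The diagonal entries have second moments $O(1/N)$. ■

Each vector in (5) is a fixed linear combination of independent standard normal vectors. We write $\operatorname{Var}$ and $\operatorname{Cov}$ for variances and covariances per coordinate.

**Lemma 6.** *The vectors $g_1,h_1,\dots,g_m,h_m$ are independent and standard normal. Moreover:*

*(a) $\operatorname{Var}\big(\sum_{j=0}^ma_j\gamma_j-\sum_{j=1}^mg_j\big)\le4$;*

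*(b) $\sum_j\operatorname{Cov}(\gamma_l,g_j)\beta_j=a_l\mu_l$ for $0\le l\le m$;*

*(c) $\sum_{l=0}^m\big(\sum_j\operatorname{Cov}(\chi_l,h_j)b_j-b_l\big)^2\le4$.*

*Proof.* Suppose that $s_j$ has variance $S_j$ and is uncorrelated with $g_1,\dots,g_{j-1}$, as holds for $j=1$. Then $g_j$ has variance one and is uncorrelated with its predecessors, and $\operatorname{Cov}(s_j,g_j)=1$. So $s_{j+1}$ is uncorrelated with $g_1,\dots,g_j$ and has variance $S_j-1+a_j^2=S_{j+1}$. In the same way $t_j$ has variance one and the $h_j$ are independent standard normals. The two lines of (5) use independent sources.

The sum in (a) telescopes to $s_{m+1}$ minus a standard normal vector, and $S_{m+1}=1$.

For (b), the covariance is zero if $j\le l$. For $j>l$ it is $a_lw_j/S_j$, where $w_j=\prod_{l<p<j}(1-1/S_p)$. The terms $\beta_jw_j/S_j=w_j\mu_{j-1}-w_{j+1}\mu_j$ sum to $\mu_l$.

Finally $\sum b_j\chi_j-\sum b_jh_j=t_{m+1}-t_1$ has variance at most $4$, and Bessel's inequality gives (c). ■

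It follows that the agents' trajectories are independent, and that each has exactly the law prescribed by the policy. Let $D$ be the policy's defect, and put
$$\delta=(D+1/m+m/n)^{1/2}.$$

**Lemma 7.** *For any fixed $c_j,c_j'\in[-1,1]$,*
$$\mathbb E\Big\|\sum_{j=0}^m(c_ju_j+c_j'r_j)-\sigma\sum_{j=0}^m(c_ja_je_j+c_j'b_je_j')\Big\|^2=O(\delta^2).$$

*Proof.* Let $e$ be $e_l$ or $e_l'$. It is determined by the trajectories through round $l$, and $|e|^2=N$. Later increments of different agents are conditionally independent and centered. By (4), each agent's total conditional variance after round $l$ is at most $4+2k$. Therefore
$$\sum_{j>l}\mathbb E\big(\langle e,u_j\rangle^2+\langle e,r_j\rangle^2\big)\le(4+2k)/N. \tag{7}$$

Put $\Lambda_l=\operatorname{diag}(\sigma a_l,\sigma b_l)$. The vector to be estimated lies in the span of the list. Its coordinates along $e_l,e_l'$ are $(\tilde M_l^{1/2}-\Lambda_l)(c_l,c_l')^T$ plus the coordinates of $\sum_{j>l}(c_ju_j+c_j'r_j)$. By (7) and orthogonality of martingale increments, the latter contribute $O(m/N)$ in total. It remains to show that $\sum_l\mathbb E\|\tilde M_l^{1/2}-\Lambda_l\|_F^2=O(\delta^2)$, where $\|\cdot\|_F$ is the Frobenius norm.

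Let $M_l$ be the Gram matrix of $u_l,r_l$. Its mean $\Sigma_l$ is the Gram matrix of $U_l,R_l$. For positive semidefinite matrices, $\|M^{1/2}-M'^{1/2}\|_F^2$ is at most the trace norm of $M-M'$ (Powers and Størmer (1970)). The trace norm of $M_l-\tilde M_l$ is $\|P_{l-1}u_l\|^2+\|P_{l-1}r_l\|^2$. So (7) and the definition of $D$ give
$$\sum_l\mathbb E\|\tilde M_l^{1/2}-M_l^{1/2}\|_F^2=O(m/N),\qquad\sum_l\|\Sigma_l^{1/2}-\Lambda_l\|_F^2=O(D).$$

To compare $M=M_l$ with $\Sigma=\Sigma_l$, we may assume that $\Sigma$ is invertible, since otherwise we restrict to its range. Put $E=M^{1/2}-\Sigma^{1/2}$. From $M-\Sigma=\Sigma^{1/2}E+EM^{1/2}$ we get
$$\operatorname{tr}\big(E\Sigma^{-1/2}(M-\Sigma)\big)=\|E\|_F^2+\operatorname{tr}\big(E\Sigma^{-1/2}E\,M^{1/2}\big)\ge\|E\|_F^2 .$$
Hence $\|E\|_F\le\|\Sigma^{-1/2}(M-\Sigma)\|_F$. Now $M=N^{-1}\sum_iZ_i^TZ_i$, where the $k\times2$ matrices $Z_i$ of the agents' draws are independent and have norm at most $5$. Thus
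$$\mathbb E\|E\|_F^2\le25N^{-2}\sum_i\mathbb E\operatorname{tr}(\Sigma^{-1}Z_i^TZ_i)\le50/N.$$
Summing over $l$ completes the proof. ■

**Proposition 8.** *The output of the procedure satisfies $\mathbb E\|y-Ax\|=O(\delta)$.*

*Proof.* Write $v\approx w$ when $\mathbb E\|v-w\|=O(\delta)$. Let $x^\circ=\sigma\sum_{j=0}^ma_je_j$, so that $\|x^\circ\|^2=m\sigma^2\le1$. Lemma 7 gives $\mathbb E\|\hat x-x^\circ\|^2=O(\delta^2)$. Both $A$ and the map $v\mapsto\sum_e\langle\chi(e),v\rangle e$ have mean square norm $O(1)$. Applying (6) to $x^\circ$ and using the Cauchy–Schwarz inequality,
$$A\hat x\approx\sigma\sum_{j=0}^ma_j\gamma_j+\sum_e\langle\chi(e),\hat x\rangle e. \tag{8}$$

Each $\langle\chi(e),\hat x\rangle$ is a sum of independent contributions from the agents, and its variance is at most $4/N$. We may therefore replace these $2m+2$ numbers by their means.

The vector $\hat x$ depends only on the signals and the private randomness. Also $\langle G_j,X\rangle=\langle G_j,U_j\rangle$ and $\langle H_j,X\rangle=\langle H_j,U_j\rangle$. Gaussian regression on the signals therefore gives
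$$\mathbb E\langle\chi(e_l),\hat x\rangle=\tau\sum_j\operatorname{Cov}(\gamma_l,g_j)\langle G_j,U_j\rangle,\qquad\mathbb E\langle\chi(e_l'),\hat x\rangle=\sum_j\operatorname{Cov}(\chi_l,h_j)\langle H_j,U_j\rangle .$$
The matrix of covariances between two orthonormal families has norm at most one. By Lemma 6(b),(c) and the definition of $D$, these two sequences are within Euclidean distance $\sqrt D+2\sigma$ of $(\tau\sigma a_l\mu_l)_l$ and $(\sigma b_l)_l$ respectively. Substituting in (8), and using Lemma 6(a) and then Lemma 7,
$$A\hat x\approx\sigma\sum_{j=1}^mg_j+\sigma\sum_{l=0}^m(\tau\mu_la_le_l+b_le_l')\approx\hat y .$$
Finally $\mathbb E(\|x-\hat x\|^2+\|y-\hat y\|^2)=O(D+m^{-2})$, so $Ax\approx A\hat x$ and $y\approx\hat y$. ■

**Theorem 9.** *Fix $k$. There is a randomized algorithm, running in time polynomial in $n$ with the oracles of Section 4, that has the following property. For any $F_1,\dots,F_n$ and $\tau$ as in Section 1, and any $2\le m\le n/4$, there is a profile of $O(m\log m)$ bits that does not depend on $A$. Given this profile, the algorithm accesses $A$ through $2m+2$ products with $A$ or $A^T$, and returns $x,y$ with $x_i\in F_i(x_i,y_i)$ for all $i$ and*
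$$\mathbb E\|y-Ax\|\le C\Big(\frac1{\sqrt m}+\sqrt{\frac mn}\Big).$$
*The constant $C$ and the degree of the polynomial depend only on $k$.*

*Proof.* Take the profile and policy of Proposition 3. For this fixed policy the defect is Lipschitz in the profile, with constant polynomial in $m$. Rounding each entry to $O(\log m)$ bits therefore leaves the defect $O(1/m)$. Now apply Propositions 4 and 8. ■

Thus $O(\varepsilon^{-2})$ products give expected error $\varepsilon$ for all $\varepsilon\le1$ above a constant multiple of $n^{-1/4}$. The value of the program in Proposition 4 certifies the quality of a profile, so a good profile can be found by trying $m^{O(m)}$ candidates.

### 5.3 Satisfying every agent

**Theorem 10.** *In the setting of Theorem 9, suppose that $n\ge16$ and that the profile for $m=\lfloor\sqrt n\rfloor$ is given. For $0<\varepsilon\le1$, one can compute in polynomial time $x,y$ with*
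$$x_i\in F_i(x_i,y_i)\quad\text{and}\quad|y_i-(Ax)_i|\le\varepsilon\qquad\text{for all }i,$$
*except with probability $O(\varepsilon^{-2}n^{-1/4}\sqrt{\log n})$. This probability tends to zero when $\varepsilon$ is a constant multiple of $n^{-1/9}$.*

*Proof.* By the Gaussian norm bound and a union bound, there is $C_0$ such that the following holds with probability at least $1-1/n$. For every $s$, every submatrix of $A$ formed by the rows of at most $s$ agents and the columns of at most $s$ agents has squared norm at most $C_0s\log n/n$. Assume this event.

Start from the output of Theorem 9. Let $\mathcal S_0$ be the set of agents with $|y_i-(Ax)_i|>\varepsilon/2$, and put $\varepsilon_t=2^{-t-2}\varepsilon$. We have $|\mathcal S_0|\le4N\|y-Ax\|^2/\varepsilon^2$. By Markov's inequality, outside an event of the stated probability,
$$16\,C_0|\mathcal S_t|\log n\le n\varepsilon_t^2 \tag{9}$$
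holds for $t=0$.

In step $t$, the agents in $\mathcal S_t$ simultaneously reset $y_i$ to the current $(Ax)_i$ and obtain a new $x_i$ from the second oracle. Let $d$ be the resulting change in $x$, and let $\mathcal S_{t+1}=\{i:|(Ad)_i|>\varepsilon_t\}$. By induction, at the start of step $t$ each agent outside $\mathcal S_t$ has error at most $\varepsilon/2+\sum_{l<t}\varepsilon_l\le\varepsilon$.

Suppose that (9) holds and $s=|\mathcal S_t|\ge1$. Then $|d|^2\le4s$. Any subset of $\mathcal S_{t+1}$ of size $s'\le s$ satisfies
$$s'\varepsilon_t^2\le4C_0s^2\log n/n\le s\varepsilon_t^2/4 .$$
Hence $|\mathcal S_{t+1}|\le s/4$, and (9) holds for $t+1$. After $O(\log n)$ steps the set is empty. ■

In the *Gaussian polymatrix game*, each player $i$ chooses a mixed strategy $x_i$ over $k$ actions and receives $\sum_{j\ne i}x_i^TA_{ij}x_j$, where the $A_{ij}$ are the $k\times k$ blocks of $A$. With this scaling, differences between the payoffs of a player's actions are typically of order one. A list of mixed strategies is an *$\varepsilon$-well-supported equilibrium* if every action used with positive probability is within $\varepsilon$ of a best response.

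**Corollary 11.** *Fix $k$ and $\tau$. For each large $n$ there is a string of $O(\sqrt n\log n)$ bits, depending only on $k,\tau,n$, given which a polynomial time algorithm finds an $n^{-1/9}$-well-supported equilibrium of the Gaussian polymatrix game with probability tending to one.*

*Proof.* Let $F_i(x,y)$ be the set of mixed strategies $x'$ maximizing $x'\cdot y$. Then $\Gamma_i$ is a union of $2^k-1$ polyhedra, so both oracles take constant time. Sample the diagonal blocks of $A$, whose norms are all $O(\sqrt{\log n/n})$ with probability tending to one. Apply Theorem 10 with $\varepsilon=n^{-1/9}/3$. ■

## 6 Profiles for Smooth Maps

Let $k=1$, $\tau=0$ and $F_i(x,y)=\{\varphi_i(y)\}$. Assume that $|\varphi_i|\le1$, that the first six derivatives of $\varphi_i$ are bounded by $L$, and that $\varphi_i$ can be evaluated in one step. The first oracle is then a one dimensional grid search. In this section constants depend on $L$.

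The profile will solve a fixed point problem for a function of time. We show that this problem is contractive apart from a bounded number of directions.

Take $\vartheta\in[0,1]$ and a Lipschitz function $z$ on $[0,1]$, and put $c(t)=\min\{1,\max\{0,z(t)\}\}$. Let $f_i$ be the bounded solution of the curve shortening equation
$$\partial_tf_i+\frac{\vartheta^2f_i''}{2(1+c(t)f_i'^2)}=0,\qquad f_i(1,\cdot)=\varphi_i, \tag{10}$$
where primes denote derivatives in $y$. Let $\iota$ be uniform, and let $G,H$ be independent Brownian motions. Define $Y_0=0$ and
$$w_t=f_\iota'(t,Y_t),\qquad dY_t=\vartheta\,\frac{dG_t+\sqrt{c(t)}\,w_t\,dH_t}{1+c(t)w_t^2}. \tag{11}$$
Finally let $K(t,\zeta)=\mathbb E\psi(\zeta,w_t)$, where
$$\psi(\zeta,w)=\begin{cases}w^2/(1+\zeta w^2),&\zeta\ge0,\\w^2-\zeta w^4+\zeta^2,&\zeta\le0.\end{cases}$$

**Lemma 12.** *For each $t$ the equation $K(t,\zeta)=1$ has a unique root $\tilde z(t)$, and it lies in $[-1,1]$. There is $C_1=C_1(L)$ such that $|d\tilde z/dt|\le C_1$ and the following holds. If $\vartheta$ and $z$ are changed by at most $\epsilon$ in the supremum norm, then $\tilde z$, $d\tilde z/dt$ and $\mathbb E\varphi_\iota(Y_1)^2$ change by at most $C_1\epsilon$.*

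*Proof.* In the time variable $s=\vartheta^2(1-t)$, equation (10) reads $\partial_sf=af''$, with $a=1/(2+2cf'^2)$. The maximum principle gives $|f|\le1$ and $|f'|\le L$. So the equation is uniformly parabolic, and it has a classical solution (Ladyženskaja et al. (1968, Chapter V)).

We use two linear estimates, on time intervals of length at most one, for a coefficient $a$ lying between positive constants. Neither requires regularity of $a$ in time.

- A bounded solution of $\partial_su=(au')'$ with Lipschitz initial data is bounded in $C^\alpha(\mathbb R)$ for some $\alpha\in(0,1)$, uniformly in $s$ (Ladyženskaja et al. (1968, Chapter III)).
- If $a$ and $g$ are bounded in $C^\alpha(\mathbb R)$ uniformly in $s$, then the bounded solution of $\partial_su=au''+g$ with initial data in $C^{2+\alpha}(\mathbb R)$ is bounded in $C^{2+\alpha}(\mathbb R)$ uniformly in $s$ (Lorenzi (2000)).

Apply the first to $f'$, and then the second successively to $f,f',f'',f'''$. This bounds five spatial derivatives of $f$ in terms of $L$ alone.

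The difference $d$ of the solutions for two parameter choices satisfies a linear equation $\partial_td+a_1d''+a_2d'=g$, with $a_1\ge0$ and zero terminal data. The coefficients are bounded in $C^2(\mathbb R)$, and $g$ is $O(\epsilon)$ in $C^2(\mathbb R)$. The maximum principle, applied to $d,d',d''$ in turn, shows that all three are $O(\epsilon)$.

The process $Y$ has the law of the solution of $dY=\vartheta(1+cf_\iota'^2)^{-1/2}dW$, with $W$ a Brownian motion. By Gronwall's inequality the two processes can be coupled to within $O(\epsilon)$ in $L^2$. By Itô's formula and (10), $\partial_tK$ is the expectation of a locally Lipschitz function of $\vartheta$, $c(t)$, $\zeta$, $f_\iota'(t,Y_t)$ and $f_\iota''(t,Y_t)$; the third derivatives cancel. The same is true of $K$ and $\partial_\zeta K$. So for $|\zeta|\le2$ these three functions are continuous, bounded, Lipschitz in $\zeta$, and change by $O(\epsilon)$.

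The function $K(t,\cdot)$ is nonincreasing, and $K(t,-1)\ge1>K(t,1)$. At a root $\zeta\ge0$ we have $|\partial_\zeta K|=\mathbb E\psi^2\ge1$. At a root $\zeta<0$, the number $p=|\partial_\zeta K|=\mathbb Ew_t^4+2|\zeta|$ satisfies $1\le\sqrt p+p^2/2$, so $p>1/2$. Hence the root is unique and changes by $O(\epsilon)$. The assertions about its derivative follow from $d\tilde z/dt=-\partial_tK/\partial_\zeta K$. ■

**Theorem 13.** *Fix $L$. Let $A$ be an $n\times n$ matrix of independent $\mathcal N(0,1/n)$ entries, and let $\varphi_1,\dots,\varphi_n:\mathbb R\to[-1,1]$, chosen independently of $A$, have their first six derivatives bounded by $L$. There is a randomized algorithm that is given only $A$ and evaluations of the $\varphi_i$, runs in time polynomial in $n$, and with probability tending to one returns $x$ with*
$$\max_i|x_i-\varphi_i((Ax)_i)|\le n^{-1/9}.$$
*The degree of the polynomial depends on $L$. Likewise the guarantee of Theorem 9 holds for these maps without a given profile, with $C$ and the degree depending on $L$.*

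*Proof.* By the proofs of Theorems 9 and 10, it suffices to compute in polynomial time a profile for which some regular policy has defect $O(1/m)$.

*Step 1: reduction to bounded dimension.* Fix an integer $M\ge2C_1$, and let $\Pi$ be piecewise linear interpolation at $0,1/M,\dots,1$. For $(\vartheta,v)\in[0,1]\times[-1,1]^{M+1}$, let $z^v$ be the piecewise linear function with nodal values $v$, and consider
$$z\mapsto z^v+(I-\Pi)\tilde z .$$
Its values have Lipschitz constant at most $2M+2C_1$. Since $\sup|(I-\Pi)g|\le\sup|dg/dt|/M$, Lemma 12 shows that it is a contraction with factor $1/2$ in the supremum norm. Its fixed point $z$ depends in a Lipschitz way on $(\vartheta,v)$. For this $z$ define
$$\Phi(\vartheta,v)=\Big(\big(\mathbb E\varphi_\iota(Y_1)^2\big)^{1/2},\ \tilde z(0),\tilde z(1/M),\dots,\tilde z(1)\Big).$$
This is a Hölder continuous self-map of a box of dimension $M+2$, so it has a fixed point. Searching a grid of $m^{O(M)}$ points finds a point that $\Phi$ moves by at most $1/m$. At that point
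$$\sup|z-\tilde z|\le1/m,\qquad|\mathbb E\varphi_\iota(Y_1)^2-\vartheta^2|\le2/m. \tag{12}$$

*Step 2: evaluating $\Phi$.* A suitable primitive $u$ of $f_i$ satisfies
$$\partial_tu+\frac{\vartheta^2}2\int_0^{u''}\frac{dw}{1+c(t)w^2}=0 .$$
The explicit difference scheme for this equation, with space step $h$ and time step $h^2$, is monotone. Its error is therefore at most the accumulated truncation error. That is $O(h^2)$, by the derivative bounds and the Lipschitz bound on $c$. Second differences at a coarser spacing recover $f_i'$ to within a power of $h$.

Every expectation we need is an average over $i$ of values at $(0,0)$ of solutions of the linear equation $\partial_tu+\vartheta^2u''/(2+2cf_i'^2)=0$. These solutions have four bounded spatial derivatives, and the same scheme computes them. Only polynomially many grid points affect the results. The root $\tilde z(t)$ is found by bisection, and the contraction needs $O(\log m)$ iterations. Thus $\Phi$ can be evaluated to any inverse polynomial accuracy in polynomial time.

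*Step 3: the policy.* Put $\kappa(t)=\mathbb E[w_t^2/(1+c(t)w_t^2)]$. If $z(t)\le0$, then $\kappa(t)\le K(t,z(t))$. Otherwise $\kappa(t)=K(t,c(t))$. By (12), $\kappa\le1+O(1/m)$ everywhere, and $\kappa=1+O(1/m)$ wherever $c>0$.

Take $\sigma=\vartheta/\sqrt m$ and $\mu=0$. On $[(j-1)/m,j/m]$, let $b_j^2$ be the average of $c$, and let $a_j^2$ be the smaller of $1$ and the average of $\kappa$. It is enough to compute these averages to within $O(1/m)$.

Let $U_0=f_\iota(0,0)$. Let $U_j,R_j,G_j,H_j$ be the increments, over the $j$th interval, of the martingales $f_\iota(t,Y_t)$, $Y_t-\vartheta G_t$, $\sqrt m\,G_t$ and $\sqrt m\,H_t$. This policy ends on $\Gamma_\iota$. It is regular, since the quadratic variation of $Y-\vartheta G$ grows at rate at most one. Writing bars for averages over the $j$th interval, (11) gives
$$\|U_j\|^2=\sigma^2\,\overline{\kappa},\qquad\|R_j\|^2=\sigma^2\,\overline{c\kappa},\qquad\langle U_j,R_j\rangle=0,\qquad\langle U_j,H_j\rangle=\sigma\,\overline{\kappa\sqrt c}.$$
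The first two are within $O(m^{-2})$ of $\sigma^2a_j^2$ and $\sigma^2b_j^2$. Because $c$ is Lipschitz, $\sqrt c$ varies by $O(m^{-1/2})$ on the interval, so the last is within $O(1/m)$ of $\sigma b_j$. By (12),
$$\|U_0\|^2=\vartheta^2-\sum_{j\ge1}\|U_j\|^2+O(1/m)=\sigma^2a_0^2+O(1/m).$$
Hence $D=O(1/m)$. ■

**Example 6.1.** Let $\varphi_i(y)=\tanh(g(y+\theta_i))$, with any fixed gain $g$ and arbitrary thresholds $\theta_i$ independent of $A$. The fixed points are the rest points of the random neural network with constant inputs. They are also the logit equilibria of the Sherrington–Kirkpatrick game with independent couplings. Theorem 13 applies for every $g$, including the large gains associated with chaotic dynamics. ■

## 7 Concluding Remarks

Up to an error of order $n^{-1/4}$, the nonconvex part of a Gaussian Kakutani problem can be solved before the matrix is drawn. It consists of choosing a profile, whose existence follows from imitation games and a parity argument. What remains is convex programming and linear algebra.

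Several questions are left open. We do not know whether profiles can be computed in polynomial time for general correspondences, or even for the best response correspondence of Corollary 11. We do not claim that the exponents $1/4$ and $1/9$ are optimal, and the method does not produce exact fixed points. Lemma 5 depends on normality, so other distributions of the couplings would need a new argument. Finally, our algorithm uses $A^T$ and is different from the iteration of McLennan and Tourky, whose own behavior on random problems remains to be determined.

## References

I. Attias, Y. Dagan, C. Daskalakis, R. Yao, and M. Zampetakis. Smoothed analysis of Nash equilibrium and fixed point computation, and efficiency of the homotopy method. arXiv:2501.10884, 2025.

I. Bárány, S. Vempala, and A. Vetta. Nash equilibria in random games. *Random Structures Algorithms*, 31:391–405, 2007.

M. Bayati and A. Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Trans. Inform. Theory*, 57:764–785, 2011.

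E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.*, 325:333–366, 2014.

D. Chan and T. Galla. Complex dynamics in the Sherrington–Kirkpatrick game. arXiv:2607.02422, 2026.

X. Chen, X. Deng, and S.-H. Teng. Settling the complexity of computing two-player Nash equilibria. *J. ACM*, 56(3), 2009.

K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1. North-Holland, 2001.

C. Derman and R. E. Strauch. A note on memoryless rules for controlling sequential control processes. *Ann. Math. Statist.*, 37:276–278, 1966.

J. Garnier-Brun, M. Benzaquen, and J.-P. Bouchaud. Unlearnable games and "satisficing" decisions: a simple model for a complex world. arXiv:2312.12252, 2024.

M. Gromov. Isoperimetry of waists and concentration of maps. *Geom. Funct. Anal.*, 13:178–215, 2003.

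M.-Y. Gueddari, W. Hachem, and J. Najim. Elliptic approximate message passing and an application to theoretical ecology. arXiv:2402.08271, 2024.

D. Herman, S. Chakrabarti, J. L. Kim, and G. Ozgul. A fully polynomial approximation algorithm for the Sherrington–Kirkpatrick model. arXiv:2611.05446, 2026.

M. D. Hirsch, C. H. Papadimitriou, and S. A. Vavasis. Exponential lower bounds for finding Brouwer fixed points. *J. Complexity*, 5:379–416, 1989.

J. H. Kim and J. R. Roche. Covering cubes by random half cubes, with applications to binary neural networks. *J. Comput. System Sci.*, 56:223–252, 1998.

M. K. Kozlov, S. P. Tarasov, and L. G. Khachiyan. The polynomial solvability of convex quadratic programming. *USSR Comput. Math. Math. Phys.*, 20(5):223–228, 1980.

O. A. Ladyženskaja, V. A. Solonnikov, and N. N. Ural'ceva. *Linear and Quasi-linear Equations of Parabolic Type*. American Mathematical Society, 1968.

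G. Li and Y. Wei. A non-asymptotic framework for approximate message passing in spiked models. arXiv:2208.03313, 2022.

L. Lorenzi. Optimal Schauder estimates for parabolic problems with data measurable with respect to time. *SIAM J. Math. Anal.*, 32:588–615, 2000.

A. McLennan and R. Tourky. From imitation games to Kakutani. Working paper, 2005.

Y. Memarian. On Gromov's waist of the sphere theorem. *J. Topol. Anal.*, 3:7–36, 2011.

A. Montanari. Optimization of the Sherrington–Kirkpatrick Hamiltonian. In *Proc. 60th IEEE Symposium on Foundations of Computer Science*, 2019.

A. Montanari and E. Subag. Solving overparametrized systems of random equations: I. Model and algorithms for approximate solutions. arXiv:2306.13326, 2023.

A. Montanari and K. Zhou. Which exceptional low-dimensional projections of a Gaussian point cloud can be found in polynomial time? arXiv:2406.02970, 2024.

R. T. Powers and E. Størmer. Free states of the canonical anticommutation relations. *Comm. Math. Phys.*, 16:1–33, 1970.

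A. Rubinstein. Inapproximability of Nash equilibrium. *SIAM J. Comput.*, 47:917–959, 2018.

H. Sompolinsky, A. Crisanti, and H. J. Sommers. Chaos in random neural networks. *Phys. Rev. Lett.*, 61:259–262, 1988.

H. M. Soner and N. Touzi. A stochastic representation for mean curvature type geometric flows. *Ann. Probab.*, 31:1145–1165, 2003.

E. Subag. Following the ground states of full-RSB spherical spin glasses. *Comm. Pure Appl. Math.*, 74:1021–1044, 2021.
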